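# Learning Infinite Layer Networks at the Optimal Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

An infinite layer network is a predictor that integrates over a continuum of hidden units. Livni, Carmon and Globerson showed that networks of norm at most $B$ can be learned online from random features alone, with optimal regret $O(B\sqrt T)$, in time $\tilde O(B^4T^2)$. We reduce the time to $\tilde O(BT^{3/2})$. Our algorithm outputs infinite layer networks of the same form, applies to smooth convex losses, and withstands an adversary that adapts to its outputs. For a sequence fixed in advance, a simpler algorithm removes the logarithmic factors. We also prove that $\Omega(BT^{3/2})$ feature evaluations are necessary, even for IID data and the squared loss. For fixed sequences this determines the minimax regret under every evaluation budget, up to absolute constants.

## 1 Introduction

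A network with one very wide hidden layer is naturally modeled by a function

$$x\mapsto\int f(w)\,\psi(x;w)\,d\mu(w),$$

where $\psi(\cdot;w)$ is a hidden unit, $\mu$ is a prior over units, and $f$ holds the output weights. Such an infinite layer network (ILN) is linear in $f$. Kernel methods therefore apply whenever the integral $\int\psi(x;w)\psi(x';w)\,d\mu(w)$ can be computed. For complicated units it usually cannot, and we can only draw units and evaluate them.

Livni, Carmon and Globerson (2017) proved that this weaker access suffices for optimal regret under the squared loss. Their Shrinking Gradient algorithm draws new features for every estimate and makes $\tilde O(B^4T^2)$ evaluations in $T$ rounds. We ask how many evaluations are really needed.

The natural way to save work is to reuse features. About $\sqrt T$ features are known to suffice if the data are independent of them and the learner may output the resulting finite network (see Section 4). When the output is an ILN, reuse causes a difficulty. The learned $f$ depends on the stored features, so they give biased estimates of its predictions. An adversary who sees $f$ can also choose inputs that exploit this bias.

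We show that the bias can be controlled at a polylogarithmic overhead, and that the resulting cost $\tilde O(BT^{3/2})$ is optimal in both $B$ and $T$. To our knowledge, no subquadratic bound was previously known against an adaptive adversary, and no matching lower bound was known even for IID data.

## 2 Problem Setup

Let $\mu$ be a probability measure on $\Omega$, and let $|\psi(x;w)|\le1$. Norms and scalar products are those of $L_2(\Omega,\mu)$, and $\mu g$ denotes $\int g\,d\mu$. Put $\Phi(x)=\psi(x;\cdot)$. We write $f[x]=\langle f,\Phi(x)\rangle$ for the prediction of $f$ at $x$, and $f(w)$ for its weight on the unit $w$.

An *evaluation* is the computation of one number $\psi(x_t;w)$. One evaluation, or one draw from $\mu$, takes time at most $\rho\ge1$. Arithmetic operations, loss derivatives and scalar random draws take unit time.

In round $t$ the learner announces $f_t=\sum_{i<t}\alpha^{(t)}_i\Phi(x_i)$. It then receives an input $x_t$ and a convex loss $\ell_t:\mathbb R\to[0,\infty)$, where $\ell_t(0)\le1$ and $\ell_t'$ is 1-Lipschitz. Examples are the squared loss $\frac12(p-y_t)^2$ with $|y_t|\le 1$, and the logistic loss. The regret is

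$$\mathrm{Reg}_T=\sum_{t=1}^T\ell_t(f_t[x_t])-\min_{\|f^*\|\le B}\sum_{t=1}^T\ell_t(f^*[x_t]).$$

An *oblivious* adversary fixes the sequence in advance. An *adaptive* adversary chooses $(x_t,\ell_t)$ after seeing $\alpha^{(1)},\dots,\alpha^{(t)}$. It sees neither the learner's private memory nor its running time.

We assume $T\ge2$ and $1\le B\le\sqrt T$. For larger $B$, the zero predictor already has regret at most $B\sqrt T$.

We use standard facts about the divergence $D(a,b)=\ell(a)-\ell(b)-\ell'(b)(a-b)$ of such a loss:

$$\tfrac12(\ell'(a)-\ell'(b))^2\le D(a,b)\le\tfrac12(a-b)^2,\qquad \ell'(a)^2\le2\ell(a),\tag{1}$$

$$\ell(a)-\ell(b)=\ell'(c)(a-b)+D(a,c)-D(b,c).\tag{2}$$

Finally, $\mathrm{clip}$ is the projection onto $[-1,1]$. All constants hidden in asymptotic notation are absolute.

## 3 Main Results

We first give the main algorithm and its guarantee; the design is explained in Section 5. The parameters are

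$$\eta=\frac{B}{4\sqrt T},\qquad \Lambda=\lceil10\ln T\rceil,\qquad K=\lfloor\log_2T\rfloor,$$

$$m=\lceil\Lambda^5B\sqrt T\rceil,\qquad v_k=\Lambda B2^{k/2},\qquad R_k=8v_k.$$

The algorithm keeps a function $f=f^0$ and sparse sketches $f^1,\dots,f^K$ of it. These define, pointwise on $\Omega$,

$$F^0=f,\qquad F^k=f^k\,\mathbf 1\{|f^k|>2v_k\}\quad(1\le k\le K),\qquad F^{K+1}=0,$$

$$G^k=\mathrm{clip}\big((F^k-F^{k+1})/R_k\big)\quad(0\le k\le K).$$

A *reset* sets $f^0,\dots,f^K$ to zero and starts a new *epoch*. For each $1\le k\le K$, every epoch has its own $6\Lambda2^k$ independent draws from $\mu$, called its level-$k$ *monitors*. All variables $\xi$ below are independent standard Gaussians.

> **Algorithm 1: AUDITED_GRADIENT**
>
> Set $f^0=\dots=f^K=0$. For $k=0,\dots,K$, start an independent copy $\mathcal A_k$ of Algorithm 2 with $n=2^km$ and $\sigma=1/R_k$. These copies are never reset. For $t=1,\dots,T$:
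>
> 1. Announce $f_t=f$ and receive $x_t,\ell_t$.
> 2. For each $k$, send the query $\phi_t^k(w)=G^k(w)\psi(x_t;w)$ to $\mathcal A_k$, and call its answer $a_t^k$. Set $\hat p_t=\sum_kR_ka_t^k$ and $r_t=\ell_t'(\hat p_t)+\xi_t$.
> 3. Subtract $\eta r_t\Phi(x_t)$ from $f$. For each $k\ge1$, with probability $\pi=\min\{1,|r_t|/2^k\}$, subtract $\eta r_t\Phi(x_t)/\pi$ from $f^k$.
> 4. Reset if (i) the sum of $|r_s|$ over the current epoch exceeds $T$. Otherwise, reset if (ii) for some $k\ge 1$, $F^k$ is nonzero on more than $6\Lambda$ level-$k$ monitors.

> **Algorithm 2: AUDITED_MEAN** (parameters $T$, $n$, and $\sigma\le1$)
>
> Let $\sigma_l=2^l\sigma$, and let $L\ge2$ be the least integer with $\sigma_{L-1}\ge\sqrt T$. Draw independent pools $W_1,\dots,W_L$, each of $n$ IID points from $\mu$. Set the functions $z_1,\dots,z_L$ to zero; $z_l$ is stored only on $W_l$. On query $\phi_t:\Omega\to[-1,1]$:
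>
> 1. For $l\le L$, compute $a_{t,l}=\frac1n\sum_{w\in W_l}\big(1-\mathrm{clip}(z_l(w))\big)\phi_t(w)$.
> 2. For $l<L$, set $r_{t,l}=a_{t,l}-a_{t,l+1}+\sigma_l\xi_{t,l}$, and add $r_{t,l}\phi_t/(n\sigma_l^2)$ to $z_l$.
> 3. Return $a_{t,1}$.

**Theorem 1.** *Against every adaptive adversary, Algorithm 1 satisfies the following.*

1. *$\mathbb E[\mathrm{Reg}_T]=O(B\sqrt T)$.*
2. *Its expected running time is $O(\rho BT^{3/2}\log^7T)$.*
3. *For any $t$ and any test point $x$, the value $f_t[x]$ can be estimated to accuracy $\epsilon_0$, with probability $1-\delta$, from $O(B^2T\epsilon_0^{-2}\log(2/\delta))$ draws and evaluations.*

Theorem 1 of Livni et al. (2017) gives the same regret for the squared loss, with $\tilde O(\rho B^4T^2)$ in item 2 and with $B^4$ in place of $B^2$ in item 3.

For oblivious adversaries there is a much simpler method. Given $M$, let $S=M(M+1)/2$, $\pi_j=j/S$ and $\gamma_j=4/(j+3)$.

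> **Algorithm 3: CASCADE**
>
> Draw $w_1,\dots,w_M$ IID from $\mu$. For $t=1,\dots,T$:
>
> 1. With $h_{t,j}=-\frac{j}{36(T+t)}\sum_{s<t}g_{s,j}\Phi(x_s)$, announce $f_t=\sum_j\pi_jh_{t,j}$. Receive $x_t,\ell_t$.
> 2. Set $q_{t,0}=0$. For $j=1,\dots,M$, compute $g_{t,j}=\ell_t'(q_{t,j-1})$, then $u_{t,j}=h_{t,j}(w_j)\psi(x_t;w_j)$, then $q_{t,j}=(1-\gamma_j)q_{t,j-1}+\gamma_ju_{t,j}$.

**Theorem 2.** *Let $3\le M\le9T$. Algorithm 3 makes $M$ draws and $MT$ evaluations, and runs in time $O(\rho MT)$. For every fixed sequence and every $f^*\in L_2(\Omega,\mu)$,*

$$\mathbb E\sum_t\big(\ell_t(f_t[x_t])-\ell_t(f^*[x_t])\big)\le\frac{72T}{M}\|f^*\|^2+\frac{M}{18T}\sum_t\ell_t(f^*[x_t]).$$

*In particular, $M=\lceil3B\sqrt T\rceil$ gives $\mathbb E[\mathrm{Reg}_T]\le25B\sqrt T$ in time $O(\rho BT^{3/2})$.*

Our lower bound covers a wider class of methods. A *black-box learner with budget $N$* knows $\Omega,\mu,\psi$ and sees all labels. It learns about the inputs only through evaluations, made adaptively at any $w$ it chooses. On every data set it makes at most $N$ evaluations in expectation. Its predictors have the form

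$$H(x)=g(x)+\sum_i\alpha_i\langle\Phi(x_i),\Phi(x)\rangle,\tag{3}$$

where the coefficients $\alpha_i$ and the arbitrary function $g$ are determined by its observations and its random seed. This includes both kernel expansions and finite networks. Applying $H$ to a test point is free.

**Theorem 3.** *There is an absolute $c>0$ with the following property. For all $B\ge1$ and $0<\epsilon\le10^{-5}$, there are a feature class and a finite family of distributions on which learning with the squared loss is hard. Namely, on a uniformly random member of the family, every black-box learner with budget $N\le cB^4/\epsilon^3$ has expected excess risk at least $\epsilon$ over the best ILN of norm at most $B$. This holds for any number of IID examples.*

**Corollary 1 (Statistical setting).** *Expected excess risk $\epsilon\le1$ is attained by an ILN learned from $O(B^2/\epsilon^2)$ IID examples with $O(B^4/\epsilon^3)$ evaluations. For the squared loss and small $\epsilon$, this number of evaluations is optimal.*

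This follows by averaging the outputs of Algorithm 3 and using convexity, together with Theorem 3. The corresponding bound of Livni et al. is $\tilde O(B^8/\epsilon^4)$.

**Corollary 2 (All budgets).** *For the squared loss and oblivious adversaries, the minimax expected regret of black-box learners with budget $N$, over the worst feature class, is*

$$\Theta\Big(\min\Big\{T,\ B\sqrt T+T\,(B^4/N)^{1/3}\Big\}\Big).$$

Thus regret $O(B\sqrt T)$ requires $\Omega(BT^{3/2})$ evaluations once $T/B^2$ exceeds a sufficiently large constant.

## 4 Related Work

**Random features.** Rahimi and Recht (2007, 2009) developed learning with a fixed set of random features, and Dai et al. (2014) drew features during training. Rudi and Rosasco (2017) showed that $O(\sqrt T\log T)$ features preserve the $1/\sqrt T$ rate of ridge regression on IID data. Carratino, Rudi and Rosasco (2018) extended this to stochastic gradient descent. For arbitrary fixed sequences, Rokhlin and Gurtovaya (2025) obtained regret $O((B^2+\log T)\sqrt T)$ from about $\sqrt T$ features, using a second-order method.

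Combining their approximation lemma with online gradient descent already gives regret $O(B\sqrt T)$ in time $O(\rho BT^{3/2})$. So the exponent $3/2$ is not new for finite networks, the squared loss and oblivious data. These results bound the loss of the finite network, however, and not that of an expansion $\sum_i\alpha_i\Phi(x_i)$. They can also fail against an adaptive adversary, who may present inputs on which every unit of the network vanishes. Zhang et al. (2013) recover exact-kernel solutions from random projections, under approximate low-rank assumptions.

**Lower bounds.** Cesa-Bianchi, Mansour and Shamir (2015) and Fernandez, Woodruff and Yasuda (2019) count queries to an exact kernel matrix, which is a different oracle. Hazan and Koren (2012) prove that ridge regression in dimension $d$ needs $\Omega(d/\epsilon^2)$ attributes when $\epsilon=\Omega(d^{-1/2})$ and the inputs are bounded in Euclidean norm. Theorem 3 needs a bound on every coordinate, works in dimension $d\asymp B^2/\epsilon$, and must handle the implicit predictors (3). The optimality of the rate $B\sqrt T$ itself is known (Vovk, 2005; Shamir, 2015).

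**Adaptivity.** Adding noise to make a sample reusable is due to Dwork et al. (2015a) and Bassily et al. (2016). Hassidim et al. (2020) used this idea to protect the internal randomness of an algorithm; see also Cherapanamjeri et al. (2023). The generic overhead for $T$ queries is $\sqrt T$, which here would restore the quadratic cost.

Whether $\tilde O(\sqrt T/\epsilon+1/\epsilon^2)$ samples suffice to answer $T$ adaptive statistical queries to accuracy $\epsilon$ is the question taken up by Gribelyuk et al. (2026); see Lyu and Talwar (2024) for its history. Our Lemma 1 is a mean-square bound of this type. We have not compared the mechanisms, and we claim no priority for that sample bound. We prove the lemma in full, in the form we need.

**Borrowed techniques.** Algorithm 2 draws on the reusable holdout (Dwork et al., 2015b) and on private multiplicative weights (Hardt and Rothblum, 2010). The telescoping sketches follow multilevel Monte Carlo (Giles, 2008). Replacing the monitors after they fire is the sketch switching of Ben-Eliezer et al. (2020). Our resets play the role of the shrinking step of Livni et al. Algorithm 3 adapts online gradient boosting (Beygelzimer et al., 2015), with one random feature per weak learner.

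## 5 Algorithm

Online gradient descent needs the number $p_t=f_t[x_t]$. By (2), replacing it with an estimate $\hat p_t$ costs only $\frac12(\hat p_t-p_t)^2$ per round, even when the estimate is biased. We therefore aim for a total squared error of $O(B\sqrt T)$. Adding Gaussian noise of variance one to the gradient is also affordable, and it limits what the outputs reveal about the stored features.

Noise alone leaves too much bias. In Algorithm 2, each pool learns weights that make its answers agree with those of the next pool. The next pool is seen through twice as much noise, and so is less exposed to the adversary. The last pool is almost independent of the queries. We will show that each link of this chain adds only $O(T/n)$ to the total squared error.

Algorithm 2 requires bounded queries, whereas $|f(w)|$ may be of order $B\sqrt T$. We therefore split $f$ into the layers $R_kG^k$. The range of layer $k$ grows like $2^{k/2}$, so it needs pools that are $2^k$ times larger. Two savings offset this. The layer changes in only an $O(2^{-k})$ fraction of the rounds, and the resets keep it supported on an $O(2^{-k})$ fraction of the units.

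Algorithm 3 avoids bias by ordering the features. On a fixed sequence, $h_{t,j}$ depends only on $w_1,\dots,w_{j-1}$. The unit $w_j$ therefore gives an unbiased estimate of $h_{t,j}[x_t]$ in every round.

### 5.1 Analysis

We state four lemmas, proved in the appendix, and derive the upper bounds from them.

An *analyst* interacts with Algorithm 2 as follows. In round $t$ it chooses a query $\phi_t$, a 1-Lipschitz function $\chi_t$ and a set $A_t\subseteq\Omega$. These may depend on its own independent randomness and on earlier replies. The reply it receives is $r_{t,0}=\chi_t(a_{t,1})+\sigma\xi_{t,0}$.

**Lemma 1.** *Suppose $n\sigma^2\ge1$ and $n^2\sigma^2\ge240\,T\ln T$. For every analyst:*

*(a) $\sum_t\mathbb E(a_{t,1}-\mu\phi_t)^2=O(LT/n)$.*

*(b) For all $t$ and $l$, the expected fraction of $W_l$ that lies in $A_t$ is at most $2\,\mathbb E\mu(A_t)+3/T$.*

The next two lemmas concern Algorithm 1. Call a state $(f^0,\dots,f^K)$ *admissible* if it is zero, or if it is reached after step 3 of a round in which test (i) does not fire. Every round starts in an admissible state.

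**Lemma 2.** *There is a random set $\mathcal B\subseteq\Omega$ with $\mathbb E\mu(\mathcal B)\le2T^{-8}$ such that, in every admissible state and for every $w\notin\mathcal B$:*

- *$\sum_{k=0}^KR_kG^k(w)=f(w)$;*
- *for $1\le k\le K$, if $F^k(w)\ne0$ then $|f(w)|>v_k$.*

**Lemma 3.** *With probability at least $1-9T^{-7}$, both of the following hold:*

- *whenever test (ii) causes a reset, $\|f\|\ge2B$ just before the reset;*
- *every round starts with $\mu(F^k\ne0)\le2^{1-k}$ for all $k$.*

**Proof of Theorem 1.** Write $p_t=f_t[x_t]$ and $g_t=\ell_t'(\hat p_t)$. Define

$$\mathcal E=\sum_t\mathbb E(\hat p_t-p_t)^2,\qquad Q=\sum_t\mathbb Er_t^2=T+\sum_t\mathbb Eg_t^2.$$

Both are finite, because $|a_t^k|\le2$ and $|p_t|\le\eta T$.

*Estimation error.* Fix $k$. Regard the adversary and all of Algorithm 1 except $\mathcal A_k$ as one analyst. This analyst depends on $\mathcal A_k$ only through $r_t/R_k$. That is a reply of the permitted form, with $\sigma=1/R_k$ and

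$$\chi_t(a)=\frac1{R_k}\,\ell_t'\Big(R_ka+\sum_{k'\ne k}R_{k'}a_t^{k'}\Big).$$

Since $\Lambda\ge7$ and $B\le\sqrt T$,

$$n\sigma^2=\frac{m}{64\Lambda^2B^2}\ge1,\qquad n^2\sigma^2\ge\frac{\Lambda^8T}{64}\ge240\,T\ln T.$$

So Lemma 1 applies, and $L=O(\Lambda)$. Now decompose

$$\hat p_t-p_t=\sum_{k=0}^KR_k(a_t^k-\mu\phi_t^k)+\Big\langle\sum_kR_kG^k-f_t,\ \Phi(x_t)\Big\rangle.$$

By Lemma 2, the last term has absolute value $O(\Lambda T)\mu(\mathcal B)$. Cauchy–Schwarz gives

$$\mathcal E\le(K+2)\Big[\sum_kR_k^2\cdot O\Big(\frac{\Lambda T}{2^km}\Big)+O(\Lambda^2T^{-5})\Big]=O\Big(\frac{\Lambda^5B^2T}{m}+1\Big)=O(B\sqrt T).\tag{4}$$

*Size of the gradients.* For any $f^*$, put $p_t^*=f^*[x_t]$. By (1) and (2),

$$\ell_t(p_t)-\ell_t(p_t^*)+\tfrac12(g_t-\ell_t'(p_t^*))^2\le g_t(p_t-p_t^*)+\tfrac12(\hat p_t-p_t)^2.\tag{5}$$

Let $J$ count the resets made when $\|f\|<2B$, and suppose $\|f^*\|\le B$. Each of these resets increases $\|f-f^*\|^2$ by at most $\|f^*\|^2$. The other resets do not increase it. Expanding the square in each gradient step and summing gives, on every run,

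$$\sum_tr_t(p_t-p_t^*)\le\frac{(1+J)\|f^*\|^2}{2\eta}+\frac\eta2\sum_tr_t^2.\tag{6}$$

Take $f^*=0$. Since $\ell_t(0)\le1$ and $\ell_t'(0)^2\le2$, the left side of (5) is at least $g_t^2/4-2$. Also $\mathbb E[\xi_tp_t]=0$. Hence

$$\tfrac14(Q-T)\le2T+\tfrac\eta2Q+\tfrac12\mathcal E.$$

As $\eta\le1/4$, we get $Q\le18T+4\mathcal E=O(T)$. In particular $\sum_t\mathbb E|r_t|=O(T)$.

*Regret.* Test (i) fires at most $\sum_t|r_t|/T$ times. By Lemma 3, test (ii) contributes at most $9T^{-6}$ to $\mathbb EJ$. So $\mathbb EJ=O(1)$.

The best comparator may depend on the run, but

$$\mathbb E\sup_{\|f^*\|\le B}\sum_t\xi_tp_t^*=B\,\mathbb E\Big\|\sum_t\xi_t\Phi(x_t)\Big\|\le B\sqrt T,$$

because the summands are martingale differences. Substitute $g_t=r_t-\xi_t$ in (5) and use (6). This gives

$$\mathbb E[\mathrm{Reg}_T]\le\frac{(1+\mathbb EJ)B^2}{2\eta}+\frac\eta2Q+B\sqrt T+\frac12\mathcal E=O(B\sqrt T).$$

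*Running time.* We store the values of $f^k$ on the pools of $\mathcal A_k$. For $k\ge1$ we also store them on the pools of $\mathcal A_{k-1}$ and on the level-$k$ monitors. For each $\mathcal A_k$ we keep the list of pool points at which $G^k\ne0$. There are three costs.

- Drawing the pools takes $O(\Lambda mT)$ operations, since $2^K\le T$.
- Adding a term to $f^k$ takes $O(\Lambda2^km)$ operations, including updates to the lists and monitor counts. In expectation this happens $O(T2^{-k})$ times. Level-$k$ monitors are drawn only when $f^k$ first changes in an epoch, and its stored values need clearing only if it has changed. Both tasks are charged to that first change.
- A query to $\mathcal A_k$ involves only the listed points. Apply Lemma 1(b) with $A_t=\{G^k\ne0\}$. Lemma 3 gives $\mathbb E\mu(A_t)=O(2^{-k})$, so the expected length of the list is $O(\Lambda m)$.

Summing over levels and rounds gives $O(\Lambda^2mT)=O(BT^{3/2}\log^7T)$ operations, each of cost $O(\rho)$.

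*Test points.* Test (i) ensures $\|\alpha^{(t)}\|_1\le\eta T=B\sqrt T/4$. We use the estimator of Livni et al. Draw $i$ with probability proportional to $|\alpha_i^{(t)}|$, draw a new $w\sim\mu$, and form

$$\|\alpha^{(t)}\|_1\,\mathrm{sgn}(\alpha_i^{(t)})\,\psi(x_i;w)\psi(x;w).$$

This has mean $f_t[x]$ and absolute value at most $B\sqrt T/4$. Averaging and applying Hoeffding's inequality proves item 3. ∎

The analysis of Algorithm 3 rests on a deterministic inequality for a single round.

**Lemma 4.** *Let $M\ge3$, and let $u_1,\dots,u_M,c,p$ be real numbers. Put $q_0=0$, $q_j=(1-\gamma_j)q_{j-1}+\gamma_ju_j$, $g_j=\ell'(q_{j-1})$ and $\bar u=\sum_j\pi_ju_j$. Then*

$$\ell(c)-\ell(p)+\frac14\sum_j\pi_j(g_j-\ell'(p))^2\le\sum_j\pi_jg_j(u_j-p)+\ell'(p)(c-\bar u)+4(c-\bar u)^2+\frac{10}S\sum_ju_j^2.$$

**Proof of Theorem 2.** For each $j$ we store the running sum $\sum_{s<t}g_{s,j}\psi(x_s;w_j)$. For each $s$ we store $\sum_jj\pi_jg_{s,j}$; these are the coefficients of $f_t$ up to the common factor $-1/(36(T+t))$. This gives the stated cost.

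For the regret, let $p_t^*=f^*[x_t]$ and $\mathcal N=\sum_{t,j}\mathbb E\|h_{t,j}\|^2$. By induction on $j$, both $g_{t,j}$ and $h_{t,j}$ are functions of $w_1,\dots,w_{j-1}$. Conditionally on these draws, $u_{t,j}$ has mean $h_{t,j}[x_t]$ and second moment at most $\|h_{t,j}\|^2$.

It follows that $\bar u_t-f_t[x_t]$ is a sum of martingale differences in $j$. It has mean zero. Since $\pi_j^2\le2/S$, its second moment is at most $\frac2S\sum_j\mathbb E\|h_{t,j}\|^2$. Apply Lemma 4 with $c=f_t[x_t]$ and the deterministic value $p=p_t^*$, and sum over $t$:

$$\mathbb E\sum_t\big(\ell_t(f_t[x_t])-\ell_t(p_t^*)\big)+\frac14\mathbb E\sum_{t,j}\pi_j(g_{t,j}-\ell_t'(p_t^*))^2\le\mathbb E\sum_{t,j}\pi_jg_{t,j}(h_{t,j}[x_t]-p_t^*)+\frac{18}S\mathcal N.\tag{7}$$

Fix $j$. Put $\theta_t=\sum_{s\le t}g_{s,j}\Phi(x_s)$ and $c_t=36(T+t)/j$, so that $h_{t,j}=-\theta_{t-1}/c_t$. Expanding $\|\theta_t\|^2$ gives

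$$\frac{\|\theta_t\|^2}{2c_t}\le\frac{\|\theta_{t-1}\|^2}{2c_{t-1}}-\frac{18}j\|h_{t,j}\|^2-g_{t,j}h_{t,j}[x_t]+\frac{g_{t,j}^2}{2c_t}.$$

Sum over $t$ and use $-\langle f^*,\theta_T\rangle\le\frac{c_T}2\|f^*\|^2+\frac1{2c_T}\|\theta_T\|^2$ to get

$$\sum_tg_{t,j}(h_{t,j}[x_t]-p_t^*)\le\frac{36T}j\|f^*\|^2-\frac{18}j\sum_t\|h_{t,j}\|^2+\frac M{72T}\sum_tg_{t,j}^2.$$

Weight this by $\pi_j=j/S$ and substitute it in (7). The terms in $\mathcal N$ cancel, and the comparator terms sum to at most $72T\|f^*\|^2/M$. Finally, (1) gives

$$g_{t,j}^2\le2(g_{t,j}-\ell_t'(p_t^*))^2+4\ell_t(p_t^*).$$

The first part is absorbed by the left side of (7), because $M\le9T$. This proves the inequality in the theorem. The last claim follows because the best comparator has total loss at most $T$. ∎

## 6 Lower Bound

It is not enough to hide the target weights from the learner. If the features are isotropic, a multiple of $\sum_iy_i\Phi(x_i)$ is nearly optimal and needs no evaluations at all. We therefore use features of two magnitudes, so that no single multiple is right for both.

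**Proof of Theorem 3.** Let $u=200\epsilon\le1/500$. Let $d$ be the largest even integer not exceeding $B^2/(4u)$, so that $d\ge B^2/(8u)$. Put $\delta=\sqrt{u/d}$. Take $\mu$ uniform on $\{1,\dots,d\}$, and let $\psi(x;j)$ be the $j$th coordinate of $x\in[-1,1]^d$. Set $a_j=1$ for odd $j$ and $a_j=1/2$ for even $j$.

The family is indexed by $s\in\{\pm1\}^d$. The label $y$ is a uniform sign. Independently of it, $\zeta_1,\dots,\zeta_d$ are independent signs with $\mathbb E\zeta_j=\delta s_j$. The input has coordinates $a_jb_j$, where $b_j=y\zeta_j$. Let $\mathcal L(H)=\frac12\mathbb E(H(x)-y)^2$.

We show that every learner with $N\le d/(12\delta^2)$ has expected excess risk at least $\epsilon$. This suffices, since $d/(12\delta^2)\ge B^4/(768u^3)$.

*Step 1: reduction to linear coefficients.* The weights $f^*(j)=d\delta s_j/a_j$ have norm at most $2d\delta\le B$. They predict $\delta\sum_js_jb_j$, so

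$$2\mathcal L(f^*)=(1-u)^2+u(1-\delta^2)\le1-u+u^2.$$

View any predictor $H$ as a function of $b\in\{\pm1\}^d$, with Fourier–Walsh coefficients $\hat H_A$. Given $y$, the density of $b$ relative to the uniform measure is $\prod_j(1+\delta s_jyb_j)$. By the AM–GM inequality, the marginal density of $b$ is at least $\nu=(1-\delta^2)^{d/2}\ge1-u/2$. Hence

$$\mathbb EH^2\ge\nu\sum_A\hat H_A^2,\qquad\mathbb E[yH]=\sum_{|A|\text{ odd}}\hat H_A\prod_{j\in A}\delta s_j.$$

Put $\theta=\delta/\nu$ and write $\hat H_j=\hat H_{\{j\}}$. Complete the squares and use $\sum_{|A|\text{ odd}}\delta^{2|A|}\le\sinh u$. This gives

$$2\mathcal L(H)\ge1+\nu\sum_j(\hat H_j-\theta s_j)^2-\frac{\sinh u}\nu.$$

In our range of $u$ we have $\sinh(u)/\nu\le u+u^2$. Therefore

$$2(\mathcal L(H)-\mathcal L(f^*))\ge\nu\sum_j(\hat H_j-\theta s_j)^2-2u^2.\tag{8}$$

*Step 2: most signs stay uncertain.* Draw $s$ uniformly. An evaluation reveals one training variable $\zeta_{ij}$. Let $n_j$ be the number of distinct entries revealed in column $j$. Let $m_j$ be the mean of $s_j$ given the learner's *view*, which consists of its seed, the labels and the revealed entries.

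Revealing a new entry $\zeta$ in column $j$ changes the current posterior mean $m_j$ to $(m_j+\delta\zeta)/(1+m_j\delta\zeta)$. This is a martingale step with conditional variance

$$\frac{\delta^2(1-m_j^2)^2}{1-m_j^2\delta^2}\le\delta^2.$$

Entries of other columns do not change $m_j$. So the final value satisfies $\mathbb Em_j^2\le\delta^2\,\mathbb En_j$.

Call column $j$ *light* if $\delta^2n_j\le1$ and $m_j^2\le1/2$. By Markov's inequality, the expected number of other columns is at most $3\delta^2N\le d/4$. Thus, in expectation, at least $d/4$ of the pairs $(1,2),(3,4),\dots$ consist of two light columns.

*Step 3: every light pair contributes error.* Let $U_j$ be the set of examples not revealed in column $j$, and put $\beta_i=\alpha_iy_i/d$. By (3), $\hat H_j$ equals $a_j^2\sum_{i\in U_j}\beta_i\zeta_{ij}$ plus a quantity determined by the view. Define

$$C_j=\sum_{i\in U_j}\beta_i,\qquad V_j=\sum_{i\in U_j}\beta_i^2.$$

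Given $s$ and the view, the unrevealed entries keep their original product law. The law of total variance then gives

$$\mathbb E[(\hat H_j-\theta s_j)^2\mid\text{view}]\ge(1-m_j^2)(a_j^2\delta C_j-\theta)^2+a_j^4(1-\delta^2)V_j.$$

For light $j$, the right side is at least $\frac1{32}\big[(\delta C_j-\theta/a_j^2)^2+V_j\big]$.

Consider a light pair $(j,j')$ with $a_j=1$ and $a_{j'}=1/2$. We have $|U_j\setminus U_{j'}|\le n_{j'}$ and $|U_{j'}\setminus U_j|\le n_j$. Cauchy–Schwarz gives $\delta|C_j-C_{j'}|\le\sqrt{V_j}+\sqrt{V_{j'}}$, and so

$$3\theta\le|\delta C_j-\theta|+|\delta C_{j'}-4\theta|+\sqrt{V_j}+\sqrt{V_{j'}}.$$

The squares of these four terms sum to at least $9\theta^2/4$. The pair therefore contributes at least $9\theta^2/128\ge\delta^2/15$.

By Step 2, $\mathbb E\sum_j(\hat H_j-\theta s_j)^2\ge u/60$. By (8), the expected excess risk is at least $\nu u/120-u^2\ge u/200=\epsilon$. ∎

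**Proof of Corollary 2.** *Lower bound.* Apply Theorem 3 to the predictor of each round, with $\epsilon=\min\{10^{-5},(cB^4/N)^{1/3}\}$. The expected regret on the random sequence is at least $\epsilon T$, so the same holds for some fixed sequence.

For the term $B\sqrt T$, use coordinate features, and let the $x_t$ be distinct rows of a Hadamard matrix. The $\Phi(x_t)$ are then orthonormal. With independent uniform signs as labels, any learner has expected loss at least $T/2$. The comparator $\frac B{\sqrt T}\sum_ty_t\Phi(x_t)$ has norm $B$ and loss at most $T/2-B\sqrt T/2$.

*Upper bound.* If $N\le12B^4$, predict zero. Otherwise let $n=\min\{T,\lfloor(N/(4B))^{2/3}\rfloor\}$, so that $n\ge\max\{2,B^2\}$. Split the rounds into $n$ blocks of length $\lceil T/n\rceil$, padding with zero losses.

Run Algorithm 3 with horizon $n$ and $M=\lceil3B\sqrt n\rceil$ on one uniformly random round from each block. Keep its predictor fixed throughout each block. This takes at most $4Bn^{3/2}\le N$ evaluations.

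The predictor for a block is independent of the round sampled from that block. The expected regret against a fixed comparator is therefore $\lceil T/n\rceil$ times the expected regret on the sampled rounds. By Theorem 2 this is $O(TB/\sqrt n)$, as required. ∎

## 7 Discussion

Optimal regret for infinite layer networks costs $\Theta(BT^{3/2})$ feature evaluations, and adaptivity raises this by at most a polylogarithmic factor. We do not know whether any such factor is necessary. We have not optimized the logarithms in Algorithm 1. Its pools also take $\tilde O(BT^{3/2})$ memory, so Algorithm 3 is preferable when the data do not react to the learner.

Both algorithms evaluate a sampled unit on many inputs, as the ILN model permits. Shrinking Gradient also works with a weaker oracle that returns only independent noisy kernel entries. Our upper bounds do not extend to that oracle.

## Appendix A: Estimation Concentration Bounds

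**Freedman's inequality** (Freedman, 1975). Suppose a martingale starts at zero, has increments bounded in absolute value by $b$, and has total conditional variance at most $V^2$. Then the probability that its absolute value ever reaches $x$ is at most $2\exp\big(-x^2/(2V^2+2bx/3)\big)$.

**Chernoff bounds.** Let $X$ be binomial. If $\mathbb EX\le a$, then $\mathbb P(X\ge2a)\le e^{-a/3}$. If $\mathbb EX\ge a$, then $\mathbb P(X\le a/2)\le e^{-a/8}$.

We also need a standard calculation for adaptively chosen Gaussian shifts.

**Lemma 5.** *Let $P,P'$ be laws of a finite real sequence. Suppose that under both laws the $i$th entry, given the earlier ones, is Gaussian with the same fixed standard deviation $s_i$. Suppose the two conditional means differ by $s_i\delta_i$, where always $\sum_i\delta_i^2\le\kappa$. Then $Z=dP'/dP$ satisfies $\mathbb E_PZ^q\le e^{q(q-1)\kappa/2}$ for all $q\ge1$. If $0<\kappa\le1/(12\ln T)$, then*

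$$\mathbb E_P(Z-1)^2\le2\kappa,\qquad\mathbb E_P[Z^2\mathbf 1\{Z>2\}]\le18\kappa/T\le3/T.$$

*Proof.* Under $P$, we have $Z=\exp(\sum_i\delta_i\xi_i-\frac12\sum_i\delta_i^2)$ with predictable $\delta_i$ and independent standard Gaussians $\xi_i$. So $Z^q$ is an exponential martingale of mean one, multiplied by $\exp(\frac{q(q-1)}2\sum_i\delta_i^2)$. This proves the moment bound.

Taking $q=2$ gives $\mathbb E_P(Z-1)^2\le e^\kappa-1\le2\kappa$. Taking $q=1/\kappa\ge2$ gives

$$\mathbb E_P[Z^2\mathbf 1\{Z>2\}]\le2^{2-q}e^{q^2\kappa/2}\le4e^{-1/(6\kappa)}\le\frac4T\,e^{-1/(12\kappa)}\le\frac{18\kappa}T.$$

The last step uses $e^{-x}\le1/(ex)$. ∎

## Appendix B: Proofs of Lemmas

### B.1 Proof of Lemma 1

Fix the analyst's randomness. The *transcript* is the sequence $(r_{t,l})$ for $t\le T$ and $0\le l<L$. The transcript before round $t$ determines $\phi_t$, $\chi_t$, $A_t$, and each $z_l$ as a function on all of $\Omega$. Put $e_{t,l}=a_{t,l}-\mu\phi_t$ and $\mathcal E_l=\sum_t\mathbb Ee_{t,l}^2$.

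*Changing one point.* Fix $l$. Let $w$ be the first point of $W_l$, and let $w'\sim\mu$ be independent of everything else. Given all pools and $w'$, let $P$ be the law of the transcript. Let $P'$ be its law when $w'$ replaces $w$.

Given the earlier transcript, the replacement changes $a_{t,l}$ by at most $4/n$ and leaves the other $a_{t,l'}$ unchanged. It therefore affects only the means of $r_{t,l-1}$ and, if $l<L$, of $r_{t,l}$. Lemma 5 applies to $Z=dP'/dP$ with

$$\kappa=\frac{16T}{n^2}\big(\sigma_{l-1}^{-2}+\sigma_l^{-2}\big)=\frac{80T}{n^2\sigma_l^2}\le\frac1{12\ln T}.$$

In particular, $P'(w'\in A_t)\le2P(w'\in A_t)+3/T$. Average this over the pools and $w'$. The left side becomes the expected fraction of $W_l$ in $A_t$, and $P(w'\in A_t)$ becomes $\mathbb E\mu(A_t)$. This proves (b).

*Comparing consecutive pools.* Let $l<L$, and put $\gamma=1/(n\sigma_l^2)\le1/4$. Let $z=\gamma\sum_tr_{t,l}\phi_t$ be the final value of $z_l$, and let $\hat\mu$ be the empirical measure of $W_l$.

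The Huber function $\Gamma(x)=\max_{|c|\le1}(cx-c^2/2)$ is nonnegative and has derivative $\mathrm{clip}(x)$, which is 1-Lipschitz. So each update satisfies, pointwise,

$$\Gamma(z_l+\gamma r_{t,l}\phi_t)\le\Gamma(z_l)+\gamma r_{t,l}\,\mathrm{clip}(z_l)\,\phi_t+\tfrac12\gamma^2r_{t,l}^2.$$

Summing over $t$ and averaging over $W_l$ gives

$$\gamma\sum_tr_{t,l}e_{t,l}\le\hat\mu\big(z-\Gamma(z)\big)-\mu z+\frac{\gamma^2}2\sum_tr_{t,l}^2.\tag{9}$$

By symmetry of the pool, the expectation of $\hat\mu(z-\Gamma(z))$ is the average of $\mathbb E_P[z(w)-\Gamma(z(w))]$ over the pools and $w'$. The run that uses $w'$ is independent of $w$, so $\mathbb E\mu z$ is the average of $\mathbb E_{P'}z(w)=\mathbb E_P[Zz(w)]$. The first two terms on the right of (9) thus have the same expectation as $(1-Z)z(w)-\Gamma(z(w))$.

If $Z\le2$, this quantity is at most $\frac12(1-Z)^2$, by the definition of $\Gamma$. If $Z>2$, it is at most

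$$Z|z(w)|\le\frac T2Z^2+\frac{z(w)^2}{2T}\le\frac T2Z^2+\frac{\gamma^2}2\sum_tr_{t,l}^2.$$

Lemma 5 and (9) now give

$$\sum_t\mathbb E[r_{t,l}e_{t,l}]\le\frac{10\kappa}\gamma+\gamma\sum_t\mathbb Er_{t,l}^2.$$

Write $r_{t,l}=\Delta_t+\sigma_l\xi_{t,l}$, where $\Delta_t=e_{t,l}-e_{t,l+1}$. The noise is independent of both errors. The left side therefore equals $\frac12(\mathcal E_l-\mathcal E_{l+1}+\sum_t\mathbb E\Delta_t^2)$. The right side equals $801T/n+\gamma\sum_t\mathbb E\Delta_t^2$. Since $\gamma\le1/2$,

$$\mathcal E_l\le\mathcal E_{l+1}+1602\,T/n.\tag{10}$$

*The last pool.* We always have $z_L=0$, so $|a_{t,L}|\le1$. The pool $W_L$ enters the transcript only through the terms $a_{t,L}$ in $r_{t,L-1}$. Let $P_0$ be the joint law of the pools and the transcript when these terms are replaced by zero.

Lemma 5 applies given the pools, with $\kappa=T/\sigma_{L-1}^2\le1$. So the density of the true joint law relative to $P_0$ has second moment at most $e$. Under $P_0$ the queries are independent of $W_L$. Given $\phi_t$, the error $e_{t,L}$ is then an average of $n$ independent centered bounded variables, and $\mathbb E_{P_0}e_{t,L}^4=O(n^{-2})$.

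Cauchy–Schwarz gives $\mathbb Ee_{t,L}^2=O(1/n)$, so $\mathcal E_L=O(T/n)$. Summing (10) over $l$ proves (a). ∎

### B.2 Proof of Lemma 2

Let $\mathcal B$ consist of those $w$ for which $|f^k(w)-f(w)|>v_k$ for some $1\le k\le K$ in some admissible state.

Fix $w$, $k$ and a round $s$. If round $t$ belongs to an epoch that began at $s$, and test (i) does not fire in round $t$, let $X_t$ be the change of $f^k(w)-f(w)$ in step 3. Otherwise let $X_t=0$. These conditions are decided before the sampling coin of round $t$ is tossed, so the $X_t$ are martingale differences.

Put $V=B2^{k/2}$. We have $|X_t|\le2^k\eta\le V$. In a counted round, the conditional variance is at most $2^k\eta^2|r_t|$. By test (i), these variances sum to at most $2^k\eta^2T\le V^2$.

By Freedman's inequality and $\Lambda\ge6$, the partial sums reach $v_k=\Lambda V$ in absolute value with probability at most $2e^{-\Lambda}\le2T^{-10}$. A union bound over $k$ and $s$ gives $\mathbb P(w\in\mathcal B)\le2T^{-8}$. Integrating over $w$ bounds $\mathbb E\mu(\mathcal B)$.

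Now take $w\notin\mathcal B$ and an admissible state. Then $|F^k(w)-f(w)|\le3v_k$ for all $k\le K$. The same holds for $k=K+1$, because $|f(w)|\le\eta T\le v_{K+1}$. Hence

$$|F^k(w)-F^{k+1}(w)|\le3(1+\sqrt2)v_k\le R_k.$$

So no clipping occurs at $w$, and the sum of the layers telescopes to $f(w)$. Finally, for $1\le k\le K$, if $F^k(w)\ne0$ then $|f^k(w)|>2v_k$, and so $|f(w)|>v_k$. ∎

### B.3 Proof of Lemma 3

Say that the level-$k$ monitors *err* on a function $F$ in either of two cases:

- $\mu(F\ne0)\le2^{-k-1}$, and $F$ is nonzero on more than $6\Lambda$ of them;
- $\mu(F\ne0)>2^{1-k}$, and $F$ is nonzero on at most $6\Lambda$ of them.

If $F$ is independent of the monitors, the Chernoff bounds show that they err with probability at most $e^{-\Lambda}$.

Fix an epoch number. Couple the actual run with a run in which test (ii) is disabled during that epoch. In the second run, the functions $F^k$ of that epoch are independent of its monitors. The two runs agree up to and including the state on which the test first fires. A union bound over epochs, rounds and levels shows that, with probability at least $1-T^{-7}$, no monitors err in the actual run.

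By Lemma 2 and Markov's inequality, $\mu(\mathcal B)\le1/(4T)$ with probability at least $1-8T^{-7}$. Assume that both events hold.

Every round starts from zero or from a state that passed test (ii). This gives the second claim, which is trivial for $k=0$ and $k=K+1$. If the test fires at level $k$, then $\mu(F^k\ne0)>2^{-k-1}$. Since $2^k\le T$, Lemma 2 shows that $|f|>v_k$ on a set of measure at least $2^{-k-2}$. Thus $\|f\|^2\ge\Lambda^2B^2/4\ge4B^2$. ∎

### B.4 Proof of Lemma 4

Put $d_j=D(q_j,c)$. The function $D(\cdot,c)$ has the 1-Lipschitz derivative $\ell'(\cdot)-\ell'(c)$, so

$$d_j\le d_{j-1}+\gamma_j(g_j-\ell'(c))(u_j-q_{j-1})+\tfrac12\gamma_j^2(u_j-q_{j-1})^2.$$

Multiply by $\omega_j=\pi_j/\gamma_j=j(j+3)/(4S)$. With $\omega_0=0$, we have $\omega_j-\omega_{j-1}=(1-b_j)\pi_j$, where $b_j=(j-1)/(2j)$. Sum over $j$, and use $d_M\ge0$ together with the identity

$$(g_j-\ell'(c))(c-q_{j-1})=-d_{j-1}-D(c,q_{j-1}).$$

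The result is

$$\sum_j\pi_j\big[b_jd_{j-1}+D(c,q_{j-1})\big]\le\sum_j\pi_j(g_j-\ell'(c))(u_j-c)+Y,$$

where $Y=\frac12\sum_j\pi_j\gamma_j(u_j-q_{j-1})^2$.

By (2), $\ell(c)-\ell(p)+D(p,q_{j-1})-D(c,q_{j-1})=g_j(c-p)$ for every $j$. Adding these identities with weights $\pi_j$ gives

$$\ell(c)-\ell(p)+\sum_j\pi_j\big[b_jd_{j-1}+D(p,q_{j-1})\big]\le\sum_j\pi_jg_j(u_j-p)+\ell'(c)(c-\bar u)+Y.\tag{11}$$

Let $\Delta=\ell'(c)-\ell'(p)$. By (1) and $b_j\le1/2$, the bracket in (11) is at least

$$\tfrac12b_j(g_j-\ell'(c))^2+\tfrac12(g_j-\ell'(p))^2\ge\tfrac14b_j\Delta^2+\tfrac14(g_j-\ell'(p))^2.$$

Also $\sum_j\pi_jb_j=\frac{M-1}{2(M+1)}\ge\frac14$. So the left side of (11) contains a term $\Delta^2/16$. It cancels the same term in the bound

$$\ell'(c)(c-\bar u)\le\ell'(p)(c-\bar u)+\Delta^2/16+4(c-\bar u)^2.$$

It remains to bound $Y$. Convexity gives $(j+3)q_j^2\le(j-1)q_{j-1}^2+4u_j^2$. Summing yields $3\sum_jq_j^2\le4\sum_ju_j^2$. Since $\pi_j\gamma_j\le4/S$,

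$$Y\le\frac4S\sum_j(u_j^2+q_{j-1}^2)\le\frac{10}S\sum_ju_j^2.\qquad∎$$
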